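# Matching the Universal Portfolio in Linear Amortized Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** In online portfolio selection with $d$ assets and $T$ rounds, Cover's universal portfolio has regret at most $(d-1)\ln(T+1)$ on arbitrary returns, but it is expensive to compute. Known methods that spend $O(d)$ time per round have much larger regret. We show that this trade-off disappears at long horizons. Our randomized algorithm performs $O(dT)+\mathrm{poly}(d,\log T,1/\delta)$ operations in total. With probability $1-\delta$, it earns at least a $1-\delta$ fraction of the wealth of the universal portfolio, even against an adaptive adversary. The term $dT$ is necessary. The main idea is to charge expensive updates to a *squared* path-length measured in local norms. The result extends to learning quantum states under the logarithmic loss. The additive polynomial has very high degree, so the result concerns amortized complexity and does not give a practical method.

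**Keywords:** Online portfolio selection, Squared path-length, Self-concordant losses

## 1 Introduction

Online portfolio selection is a basic model of sequential investment and of prediction under the logarithmic loss. In round $t$, a learner divides its wealth among $d\ge2$ assets according to a point $x_t$ of the simplex $\mathcal X$. The market then reveals nonnegative returns $p_t$, and the wealth is multiplied by $a_t(x_t)=\langle p_t,x_t\rangle$. With $f_t=-\ln a_t$, the regret is

$$\sum_{t=1}^T f_t(x_t)-\min_{u\in\mathcal X}\sum_{t=1}^T f_t(u).$$

Let $\nu$ be the uniform distribution on $\mathcal X$. The universal portfolio of Cover (1991) plays the mean $x_t^*$ of the posterior proportional to $\prod_{i<t}a_i\,d\nu$. Its final wealth is

$$U_T=\int_{\mathcal X}\prod_{t=1}^T a_t(u)\,d\nu(u),$$

and its regret is at most $(d-1)\ln(T+1)$ (Cover and Ordentlich, 1996). Asymptotically, this is within a factor of two of the minimax regret (Ordentlich and Cover, 1998).

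How cheaply $O(d\log T)$ regret can be obtained is a long-standing question (van Erven et al., 2020). The difficulty is that the gradients of the losses are unbounded. The method of Jézéquel et al. (2022) attains this regret with $\tilde O(d^2(T+d))$ operations per round, although a round contains only $d$ numbers. We ask whether $O(d)$ operations per round suffice on average.

Our starting point is an idea of Zhang et al. (2017) from the study of dynamic regret. They showed that a learner who works harder to follow a moving minimizer pays only for the sum of its *squared* steps. For self-concordant losses, they measure these steps in local Hessian norms. We use this quantity to bound computation. If $\Sigma_t^*$ is the covariance of the posterior, then

$$x_{t+1}^*=x_t^*-\Sigma_t^*\nabla f_t(x_t^*). \tag{1}$$

Thus the universal portfolio takes Newton-like steps, and its squared path-length in local norms is

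$$\sum_t \nabla f_t(x_t^*)^\top\Sigma_t^*\nabla f_t(x_t^*).$$

If step $t$ has length $t^{-1/2}$, the path-length grows like $\sqrt T$, whereas the squared path-length grows like $\log T$. We recompute the posterior only after a fixed amount of squared movement. We then prove that either this happens rarely, or a cheap strategy earns enough to make further recomputation unnecessary. Our results are as follows.

- For portfolio selection, we obtain wealth at least $(1-\delta)U_T$ with probability $1-\delta$, using $O(dT)+\mathrm{poly}(d,\log T,1/\delta)$ operations. In particular, expected regret $(d-1)\ln(T+1)+1$ is attainable in $O(d)$ amortized time once $T\ge\mathrm{poly}(d)$.
- For $\delta\le1/20$, every algorithm with this wealth guarantee must read $\Omega(dT)$ input entries.
- For $d\times d$ density matrices, we obtain expected regret $(d^2-1)\ln(T+1)+2$ using $O(d^2T)+\mathrm{poly}(d,\log T)$ operations. The leading term is again the size of the input.

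**Application to Probability Forecasting.** Let $p_{t,i}$ be the probability that expert $i$ assigned to the outcome of round $t$. Bayesian averaging competes with the best single expert in $O(d)$ time per round. At long horizons, our result competes with the best *mixture* of experts at the same amortized cost, with regret of optimal order and no lower bound on the probabilities.

## 2 Related Work

The table lists the main guarantees known to us that hold for arbitrary returns.

| Method | Regret | Time per round |
|---|---|---|
| Universal portfolio (Kalai and Vempala, 2002) | $O(d\log T)$ | $\mathrm{poly}(d,T)$ |
| Soft-Bayes (Orseau et al., 2017) | $\tilde O(\sqrt{dT})$ | $O(d)$ |
| Ada-BARRONS (Luo et al., 2018) | $O(d^2\log^4T)$ | $\tilde O(d^{2.5}T)$ |
| Damped Newton (Mhammedi and Rakhlin, 2022) | $d^2\,\mathrm{polylog}\,T$ | $\tilde O(d^3)$ |
| BISONS (Zimmert et al., 2022) | $O(d^2\log^2T)$ | $\mathrm{poly}(d,\log T)$ |
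| VB-FTRL (Jézéquel et al., 2022) | $O(d\log(T+d))$ | $\tilde O(d^2(T+d))$ |
| This paper (expected regret, amortized time) | $(d-1)\ln(T+1)+1$ | $O(d)+\mathrm{poly}(d,\log T)/T$ |

Kalai and Vempala prove a wealth guarantee of the same form as ours, with a per-round time polynomial in $T$. Van Erven et al. (2020) proposed following the leader with a logarithmic barrier as a fast and optimal method, and Zimmert et al. (2022) showed that it is not optimal. The latter authors also treat density matrices, with regret $O(d^3\log^2T)$.

With bounded gradients, the online Newton step has logarithmic regret (Hazan et al., 2007). Recent variants reduce its amortized cost to about $d^2$ (Mhammedi and Gatmiry, 2023; Wang et al., 2025). Matrix sketching is faster still, but it either relies on low-rank structure or increases the regret (Luo et al., 2016; Calandriello et al., 2017).

Besides the squared path-length of Zhang et al. (2017), we borrow several techniques. Luo et al. (2018) and Zimmert et al. (2022) use negative regret to pay for restarts, and we use it to pay for abandoning the posterior. Our guarantee on intervals is a standard construction (Freund et al., 1997; Hazan and Seshadhri, 2009; Daniely et al., 2015). Counting rare updates by determinants follows Abbasi-Yadkori et al. (2011), and the bucketing argument in Lemma 9 is adapted from Russo and Van Roy (2013).

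## 3 Universal Portfolios with Lazy Updates

We first describe a setting that covers both applications. We then introduce two strategies, a safeguard and a tracker, and divide the initial wealth between them.

### 3.1 Logarithmic Losses on Convex Bodies

Let $\mathcal X\subset\mathbb R^n$ be a convex body. Each $a_t$ is an affine function that is positive on the interior of $\mathcal X$, and $f_t=-\ln a_t$. For interior $w$,

$$a_t(v)/a_t(w)=1-\langle\nabla f_t(w),v-w\rangle. \tag{2}$$

The adversary may choose $a_t$ as a function of $x_1,\dots,x_{t-1}$. The horizon is known, and the learner's wealth is $W_T=\prod_ta_t(x_t)$. We count real arithmetic operations, including elementary functions and draws of uniform or Gaussian variables.

**Assumption 1.** The domain has the following properties.

1. $\mathcal X$ has diameter at most $2$ and contains the ball of radius $1/(2n)$ around the origin. In $O(n^2)$ operations, we can either certify that a point is interior or separate it from the interior.
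2. Some deterministic algorithm has regret at most $R_0$ on every sequence of at most $T$ rounds. The bound $R_0$, its time per round and its memory are $\mathrm{poly}(n,\log T)$.

**Example.** The following domains satisfy Assumption 1, in orthonormal coordinates that can be computed in $O(n)$ time.

1. The simplex, with $n=d-1$. The second condition follows from Zimmert et al. (2022) or Mhammedi and Rakhlin (2022).
2. The $d\times d$ density matrices, with $n=d^2-1$ and $a_t(x)=\mathrm{tr}(A_tx)$ for nonzero $A_t\succeq0$. Cholesky factorization provides separation, and the second condition follows from Zimmert et al. (2022).

Guarantees stated for a fixed long horizon apply to shorter sequences by padding with $a_t\equiv1$.

### 3.2 A Safeguard and Stable Points

Batching gives a fast algorithm whose regret has poor dependence on the dimension.

**Lemma 2.** Under Assumption 1, there are a number $1\le R\le\mathrm{poly}(n,\log T)$ and a deterministic algorithm whose decisions $y_t$ are interior and satisfy

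$$\sum_{t\in I}f_t(y_t)\le\sum_{t\in I}f_t(v)+R$$

for every interval $I\subseteq[T]$ and every $v\in\mathcal X$. It uses $O(nT)+\mathrm{poly}(n,\log T)$ operations in total. Its memory and its time in any one round are $\mathrm{poly}(n,\log T)$.

We call this algorithm the *safeguard* and denote its wealth by $W^y_t$. Fix $\delta\in(0,1/2]$, and set

$$\eta=\delta/7,\qquad \rho=3R+5n+\ln(2T/\eta),\qquad \mathcal K=\Big\{u\in\mathcal X:\prod_{t=1}^Ta_t(u)>\eta W_T^y\Big\}.$$

By the definition of $\mathcal K$,

$$U_T\le\eta W_T^y+\int_{\mathcal K}\prod_{t=1}^Ta_t(u)\,d\nu(u). \tag{3}$$

Every $u\in\mathcal K$ is *stable*, in the sense that

$$\sum_{t\in I}f_t(u)\le\sum_{t\in I}f_t(v)+\rho\quad\text{for all intervals }I\text{ and all }v\in\mathcal X. \tag{4}$$

To see this, apply Lemma 2 with comparator $v$ on $I$ and with comparator $u$ before and after $I$. Then use $\sum_tf_t(u)<\sum_tf_t(y_t)+\ln(1/\eta)$.

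The tracker therefore has to compete only with points that are nearly optimal on every interval. It does not need to know whether such points exist.

### 3.3 Randomized Lazy Tracking

For a lower semicontinuous convex function $F$ on $\mathcal X$, finite on the interior, let $P_F$ be the distribution proportional to $e^{-F}d\nu$.

**Definition.** The function $F$ is *$r$-regular* if $\{F\le\min F+1\}$ contains a ball of radius $r$. A pair $(w,\Sigma)$ with $\Sigma\succ0$ is *$\xi$-accurate* for $F$ if $\hat v=\Sigma^{-1/2}(v-w)$, with $v\sim P_F$, satisfies

$$\|\mathbb E\hat v\|\le\xi,\qquad \|\mathbb E\hat v\hat v^\top-I\|_{\rm op}\le\xi.$$

**Lemma 3** (Lovász and Vempala, 2006, 2007). Suppose that $F$ is $r$-regular and that its values and gradients can be queried. Then one can sample within total variation distance $\gamma$ of $P_F$ using $\mathrm{poly}(n,\log(1/r),1/\gamma)$ operations and queries.

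The approximate minimizer that initializes the sampler is supplied by the ellipsoid method. Fourth moments of log-concave variables are bounded in terms of their variances, so Chebyshev's inequality applies to empirical means and covariances. We obtain a routine, Moments, that returns a $\xi$-accurate pair with failure probability $\gamma$ at cost $\mathrm{poly}(n,\log(1/r),1/\xi,1/\gamma)$. We stop it at this time limit even when $F$ is not regular.

The tracker works in epochs. Epoch $j$ uses one pair $(w_j,\Sigma_j)$ and the local norms

$$\|g\|_j=\sqrt{g^\top\Sigma_jg},\qquad\|h\|_{j,*}=\sqrt{h^\top\Sigma_j^{-1}h}.$$

Equation (1) suggests playing $w_j-\Sigma_js$, where $s$ is the sum of the gradients seen in the epoch. This costs $n^2$ operations. We compute the correction with probability $1/n$ and multiply it by $n$, so the resulting error is of second order. We also overshoot by a factor $1+c$, which earns a profit whenever $s$ becomes large.

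Let $C_0\ge1$ be an absolute constant, fixed in Section 4.2. The parameters are

$$D=300n\rho,\qquad S=1200D^4,\qquad c=\frac\eta S,\qquad\sigma=\frac{\eta^2}{C_0S},\qquad N=\Big\lceil\frac{8R}{c\sigma^2}\Big\rceil,$$

$$\xi=\frac{\eta}{C_0ND^2},\qquad\varepsilon=\xi^2,\qquad\theta=\frac{\eta\varepsilon^2}{N},\qquad r=\frac1{6n\rho(T+1)}.$$

Moments is run with parameters $r,\xi$ and failure probability $\eta/N$.

---

**Algorithm 1: Randomized Lazy Tracking (RLT)**

Set $F=0$. For $j=1,\dots,N$, while rounds remain, start an epoch: compute $(w_j,\Sigma_j)=\mathrm{Moments}(F)$, draw $\zeta_j\sim\mathcal N(0,\Sigma_j)$, and set $s=0$, $\Lambda=0$. In each round $t$ of the epoch:

1. Draw $b_t\sim\mathrm{Bernoulli}(1/n)$ and submit $z_t=w_j-(1+c)\,n\,b_t\,\Sigma_js$.
2. Compute $g_t=\nabla f_t(w_j)$. If $|\langle g_t,\zeta_j\rangle|\ge\theta\varepsilon$, the *probe fires*: compute $\|g_t\|_j$, and call the round *large* if $\|g_t\|_j>\varepsilon$. All other rounds are *small*.
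3. If the round is large or $n$ divides $t$, test whether $\|s\|_j^2+\Lambda+\|g_t\|_j^2>\sigma^2$. If so, add $f_t$ to $F$ and end the epoch. This is its *closing* round.
4. If the epoch has not ended, the round is *inner*. If it is large, set $\omega_t=1$ and add $f_t$ to $F$. If it is small, set $\omega_t=nb_t$ and add to $F$ the function
$$v\mapsto f_t(w_j)+\langle g_t,v-w_j\rangle+\tfrac{\omega_t}2\langle g_t,v-w_j\rangle^2.$$
In both cases, update $s\leftarrow s+g_t$ and $\Lambda\leftarrow\Lambda+\omega_t\|g_t\|_j^2$.

After epoch $N$, submit $z_t=y_t$ in all remaining rounds.

---

Terms with coefficient zero are never evaluated. The function $F$ is stored as one quadratic plus a list of exact losses.

RLT also has an *emergency exit*. It switches permanently to $z_t=y_t$ if any of the following occurs:

- $\Sigma_j$ is not positive definite, or $w_j$ or a proposed $z_t$ is not interior;
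- $\sum_tb_t$ exceeds $2T/n+\ln(1/\eta)$;
- the probe fires more than $2N/(\eta\theta^2\varepsilon^2)$ times.

Let $W^z_t$ be the wealth of RLT, with $W_0^y=W_0^z=1$. The learner plays

$$x_t=\frac{\eta W^y_{t-1}\,y_t+(1-\eta)W^z_{t-1}\,z_t}{\eta W^y_{t-1}+(1-\eta)W^z_{t-1}}. \tag{5}$$

Since each $a_t$ is affine, $W_T=\eta W_T^y+(1-\eta)W_T^z$.

**Theorem 4.** Under Assumption 1, the learner (5) always uses at most $O(nT)+\mathrm{poly}(n,\log T,1/\delta)$ operations. Its memory and its time in any one round are $\mathrm{poly}(n,\log T,1/\delta)$. Against any adaptive adversary,

$$\Pr\big[W_T\ge(1-\delta)U_T\big]\ge1-\delta.$$

**Corollary 5.** On the simplex, expected regret $(d-1)\ln(T+1)+1$ is attainable with $O(dT)+\mathrm{poly}(d,\log T)$ operations. On density matrices, expected regret $(d^2-1)\ln(T+1)+2$ is attainable with $O(d^2T)+\mathrm{poly}(d,\log T)$ operations.

The leading term of the running time in Theorem 4 cannot be reduced.

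**Theorem 6.** Suppose that a portfolio algorithm, which accesses the returns by reading their entries, satisfies $\Pr[W_T\ge0.95\,U_T]\ge0.95$ on every fixed sequence. Then on some sequence it reads at least $d(T-1)/20$ entries in expectation.

## 4 Analysis

### 4.1 Proof of Lemma 2

We first build a meta-algorithm. Run a copy of the algorithm in Assumption 1 on each dyadic subinterval of $[T]$. There are at most $2T$ copies, and at most $\log_2(2T)$ are active at a time. Give each copy initial weight $1$, and play the weighted average $y$ of the active decisions. On input $a$, multiply the weight of an active copy with decision $y'$ by $a(y')/a(y)$. All decisions are interior, because a boundary decision could be given infinite regret.

Since $a$ is affine, the total weight never changes, so no weight exceeds $2T$. The regret on a dyadic interval is therefore at most $R_0+\ln(2T)$. Every interval is a disjoint union of at most $2\log_2(2T)$ dyadic intervals, so the regret on any interval is at most

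$$R_1=2\log_2(2T)\,(R_0+\ln(2T)).$$

Let the integer $m=\mathrm{poly}(n,\log T)$ bound the cost of one step of the meta-algorithm. The safeguard holds its decision $y$ for $m$ rounds and then feeds it $\bar a=\frac1m\sum_ta_t/a_t(y)$. The total cost is $O(nT+m)$. We have $\bar a(y)=1$, and concavity of the logarithm gives

$$\sum_{t\in\text{batch}}\ln\frac{a_t(v)}{a_t(y)}\le m\ln\frac{\bar a(v)}{\bar a(y)}.$$

Thus the complete batches in an interval contribute at most $mR_1$ to the regret. At most $2m$ rounds remain. Each contributes at most $R_1$, because $a_t$ itself would have been a legal next input to the meta-algorithm. We take $R=3mR_1$. ∎

### 4.2 Proof of Theorem 4

The parameters satisfy

$$\xi\le\tfrac1{100},\qquad n\xi\le D\xi\le\tfrac12,\qquad n\varepsilon\le\tfrac\sigma2,\qquad48n\sigma\le\tfrac{\eta^2}2. \tag{6}$$

**Running time.** A round of RLT costs $O(n)$, plus $O(n^2)$ if $b_t=1$, if $n$ divides $t$, or if the probe fires. The emergency exit limits the sum of these costs to $O(nT)+\mathrm{poly}(n,\log T,1/\delta)$.

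A large inner round increases $\Lambda$ by more than $\varepsilon^2$ and leaves it at most $\sigma^2$. Hence an epoch adds at most $\sigma^2/\varepsilon^2+1\le\varepsilon^{-2}$ exact losses to $F$. So $F$ has size $\mathrm{poly}(n,\log T,1/\delta)$, and the at most $N$ calls to Moments have cost of the same form. Together with Lemma 2, this proves the computational claims.

For the wealth guarantee, we need some facts about log-concave distributions.

**Lemma 7.** Let $(w_j,\Sigma_j)$ be $\xi$-accurate for $F$.

1. If $\|v-w_j\|_{j,*}\le1/12$, then $v$ is interior to $\mathcal X$ and $F(v)\le\min F+5n$.
2. If $F(v)\le\min F+\alpha$ with $\alpha\ge1$, then $\|v-w_j\|_{j,*}\le25n\alpha$.
3. For $v\sim P_F$, every $g$ and every $x\ge0$, $\Pr[\,|\langle g,v-w_j\rangle|>x\|g\|_j\,]\le3e^{-x/2}$.

**The ideal run.** Consider the same interaction with three changes. A round is large exactly when $\|g_t\|_j>\varepsilon$. There is no emergency exit. The run is halted if Moments returns an inaccurate pair, and otherwise ends after epoch $N$ or round $T$. Write $\zeta_j=\Sigma_j^{1/2}\hat\zeta_j$. The standard Gaussian vectors $\hat\zeta_j$ are independent of the trajectory of this run.

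Throughout the ideal run,

$$\|g_t\|_j\le12,\qquad\|s\|_j\le2\sigma,\qquad\Lambda\le2\sigma^2. \tag{7}$$

The first bound follows from (2) and Lemma 7(1), since $a_t\ge0$ on $\mathcal X$. For the others, consider an inner round in which the test of Step 3 is performed. After it, $\|s\|_j\le\sqrt2\sigma$ and $\Lambda\le\sigma^2+n\varepsilon^2$. These bounds also hold at the start of an epoch. At most $n-1$ rounds pass before the next test. They are all small, so each adds at most $\varepsilon$ to $\|s\|_j$ and $n\varepsilon^2$ to $\Lambda$. Now use $n\varepsilon\le\sigma/2$.

It follows that $\|z_t-w_j\|_{j,*}\le4n\sigma\le1/12$, so every $z_t$ is interior.

Let $J$ be the number of epochs played in the ideal run, and let $\tau$ be its number of rounds. Let $I_j$ be the set of inner rounds of epoch $j$, and let $s_t$ be the value of $s$ at the start of round $t$. For $t$ in epoch $j$, define

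$$e_t=(1+c)\,g_t^\top\Sigma_js_t,\qquad \hat g_t=\Sigma_j^{1/2}g_t,\qquad E_j=\sum_{t\in I_j}(\omega_t-1)\hat g_t\hat g_t^\top.$$

By (2) and (7), $a_t(z_t)=a_t(w_j)(1+nb_te_t)$ and $|e_t|\le4\sigma\|g_t\|_j\le48\sigma$.

**The good event.** The coin $b_t$ is independent of the past and of $a_t$, and these determine $e_t$ and the type of round $t$. In particular,

$$\mathbb E\sum_{t\in I_j}\|g_t\|_j^2=\mathbb E\sum_{t\in I_j}\omega_t\|g_t\|_j^2\le2\sigma^2\le1, \tag{8}$$

where $I_j$ is empty for an epoch that is not played. Each of the following six statements fails with probability at most $\eta$.

*(E1) Every call to Moments on an $r$-regular function is accurate.* This is a union bound over at most $N$ calls.

*(E2) $\|E_j\|_F\le\xi$ for all $j$.* The terms of $E_j$ are martingale differences and vanish in large rounds. So (8) gives $\mathbb E\|E_j\|_F^2\le n\varepsilon^2$. The failure probability is at most $Nn\varepsilon^2/\xi^2=Nn\xi^2\le\eta$.

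*(E3) $\sum_{t\le\tau}\ln(1+nb_te_t)\ge\sum_{t\le\tau}e_t-4n\eta^{-2}\sum_{t\le\tau}e_t^2-\eta$.* Let $\lambda=\eta^{-2}$. For $|x|\le1/(2\lambda)$, the inequalities $\ln(1+x)\ge x-x^2$ and $e^y\le1+y+y^2$ (for $y\le1$) give

$$(1+x)^{-\lambda}\le1-\lambda x+4\lambda^2x^2.$$

By (6), this applies to $x=nb_te_t$. Hence $\prod_t(1+nb_te_t)^{-\lambda}\exp(\lambda e_t-4\lambda^2ne_t^2)$ is a nonnegative supermartingale. Apply Markov's inequality and $\eta^2\ln(1/\eta)\le\eta$.

*(E4) The probe fires in every large round.* Given the trajectory, each of the at most $N/\varepsilon^2$ large rounds is missed with probability at most $\Pr[|\mathcal N(0,1)|<\theta]\le\theta$.

*(E5) The probe fires at most $2N/(\eta\theta^2\varepsilon^2)$ times.* Given the trajectory, it fires in round $t$ with probability at most $\|g_t\|_j^2/(\theta\varepsilon)^2$. By (8), and counting closing rounds separately, the expected number of firings is at most $N/(\theta\varepsilon)^2+N$. Apply Markov's inequality.

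*(E6) $\sum_tb_t\le2T/n+\ln(1/\eta)$.* This follows from $\mathbb E\exp(\sum_tb_t)\le e^{(e-1)T/n}$.

From now on we assume (E1)–(E6), which hold together with probability at least $1-6\eta\ge1-\delta$. The actual run then agrees with the ideal run for as long as the latter lasts. Let $\mathcal K$ be defined by the actual run. If it is empty, (3) gives $W_T\ge\eta W_T^y\ge U_T$. So assume that $\mathcal K$ is nonempty.

Let $t_j$ be the number of rounds before epoch $j$, with $t_{J+1}=\tau$. Let $F_j$ be the function $F$ after $t_j$ rounds, and put

$$L_j=\sum_{t\le t_j}f_t,\qquad\mathcal G_j=\{v\in\mathcal X:\|v-w_i\|_{i,*}\le D\text{ for all }i<j\}.$$

The next lemma shows that the compressed function $F_j$ is accurate wherever it is needed.

**Lemma 8.** For $1\le j\le J+1$ and $u\in\mathcal K$:

1. $L_j-\eta\le F_j\le L_j+\eta$ on $\mathcal G_j$;
2. $\mathcal G_j$ contains every $v$ with $F_j(v)\le F_j(u)+\rho$, and in particular contains $u$;
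3. $F_j(u)\le\min F_j+2\rho$, and $F_j$ is $r$-regular.

By part 3 and (E1), the ideal run is never halted by an inaccurate pair. Thus either $\tau=T$, or $N$ epochs are completed.

The following bound on the squared path-length is central. It does not depend on the number of epochs, which allows $N$ to be chosen after $S$.

**Lemma 9.** Let $S_j=\sum_{t\in\text{epoch }j}\|g_t\|_j^2$. Then $\sum_{j\le J}S_j\le S$.

Let $Z_j=\int e^{-F_j}d\nu$ and $\Gamma_j=\sum_{t\in\text{epoch }j}g_t^\top\Sigma_js_t$. Also let

$$M_j=\|s\|_j^2+\Lambda+\|g\|_j^2,$$

where $s,\Lambda$ are the final values in epoch $j$, and $g$ is the gradient of its closing round (zero if there is none). Every completed epoch has $M_j>\sigma^2$.

**Lemma 10.** There is an absolute constant $C\ge1$, independent of $C_0$, such that for every $j\le J$,

$$\ln\frac{Z_{j+1}}{Z_j}\le\sum_{t\in\text{epoch }j}\ln a_t(w_j)+\Gamma_j+C(\sigma M_j+\sqrt n\,\xi),\qquad\Gamma_j\ge\frac{M_j}4-2S_j-\sqrt n\,\xi.$$

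Take $C_0=8C$. By Lemma 9, $4n\eta^{-2}\sum_te_t^2\le64n\eta^{-2}\sigma^2S\le\eta$. Therefore (E3) gives

$$\ln W_\tau^z\ge\sum_j\sum_{t\in\text{epoch }j}\ln a_t(w_j)+(1+c)\sum_j\Gamma_j-2\eta.$$

Since $Z_1=1$, Lemmas 9 and 10 imply

$$\ln\frac{W_\tau^z}{Z_{J+1}}\ge\Big(\frac c4-C\sigma\Big)\sum_jM_j-2cS-(C+1)N\sqrt n\,\xi-2\eta\ \ge\ \frac c8\sum_jM_j-5\eta.$$

By Lemma 8, $Z_{J+1}\ge e^{-\eta}\int_{\mathcal K}\prod_{t\le\tau}a_t\,d\nu$.

If $\tau<T$, then $N$ epochs were completed, so $\frac c8\sum_jM_j\ge R$. From then on RLT copies the safeguard. By Lemma 2, its wealth is further multiplied by at least $e^{-R}\prod_{t>\tau}a_t(u)$ for every $u$. Whether or not $\tau<T$, we obtain

$$W_T^z\ge e^{-6\eta}\int_{\mathcal K}\prod_{t=1}^Ta_t(u)\,d\nu(u).$$

With (3), this gives $W_T\ge(1-\eta)e^{-6\eta}U_T\ge(1-\delta)U_T$. ∎

### 4.3 Proof of Lemma 7

We use two results of Lovász and Vempala (2007, Theorem 5.14 and Lemma 5.7).

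- An isotropic log-concave density on $\mathbb R^n$ is at least $2^{-3n-4}$ times its maximum on the ball of radius $1/9$ around the origin.
- A log-concave real variable $X$ with mean $0$ and variance $1$ satisfies $\Pr[|X|>x]\le e^{1-x}$.

The vector $\Sigma_j^{-1/2}(v-w_j)$ has mean of norm at most $0.01$ and covariance between $0.98I$ and $1.01I$. Parts 1 and 3 follow.

For part 2, use coordinates in which $P_F$ is isotropic. Suppose $F(y)\le\min F+1$ and $y\ne0$. Let $\kappa=1/(n+1)$ and $\Phi(x)=(1-\kappa)x+\kappa y$. Convexity gives $F(\Phi(x))\le F(x)+1$, and the Jacobian of $\Phi$ is $(1-\kappa)^n\ge1/e$. Hence $P_F(\Phi(A))\ge e^{-2}P_F(A)$ for every measurable $A\subseteq\mathcal X$.

Take $A=\{x\in\mathcal X:\langle x,y/\|y\|\rangle\ge-2\}$, which has probability at least $3/4$. Then

$$P_F\big(\langle x,y/\|y\|\rangle\ge\kappa\|y\|-2\big)\ge\tfrac34e^{-2}>\tfrac1{16}.$$

Chebyshev's inequality forces $\kappa\|y\|-2\le4$, so $\|y\|\le12n$.

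Apply this to a minimizer $v^*$ and to $v^*+(v-v^*)/\alpha$. We get $\|v\|\le24n\alpha$, which gives the claim in the original coordinates. ∎

### 4.4 Proof of Lemma 8

Let $\varphi(x)=-\ln(1-x)-x$. For $t$ in epoch $i$, write $X_t=\langle g_t,v-w_i\rangle$. By (2),

$$f_t(v)=f_t(w_i)+X_t+\varphi(X_t). \tag{9}$$

By (E2), the final value of $\Lambda$ in epoch $i$ satisfies

$$\Big|\Lambda-\sum_{t\in I_i}\|g_t\|_i^2\Big|=|\mathrm{tr}\,E_i|\le\sqrt n\,\xi,\qquad\text{so}\qquad\sum_{t\in I_i}\|g_t\|_i^2\le1. \tag{10}$$

Only small inner rounds contribute to the difference between $F_j$ and $L_j$. If $\|v-w_i\|_{i,*}\le D$, these rounds have $|X_t|\le D\varepsilon\le1/2$, and hence $|\varphi(X_t)-X_t^2/2|\le|X_t|^3$. Their total contribution in epoch $i$ has absolute value at most

$$\tfrac12D^2\|E_i\|_F+D^3\varepsilon\sum_{t\in I_i}\|g_t\|_i^2\le D^2\xi\le\eta/N.$$

This proves part 1.

We prove parts 2 and 3 by induction on $j$. They hold for $j=1$, where $F_1=0$ and $\mathcal G_1=\mathcal X$. Assume them for all $i<j$. We first claim that

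$$L_j(v)\le L_j(u)+2\rho\quad\Longrightarrow\quad\|v-w_i\|_{i,*}\le D/2\ \text{ for all }i<j. \tag{11}$$

Stability (4) on $(t_i,t_j]$ turns the hypothesis into $L_i(v)\le L_i(u)+3\rho$. If $v\in\mathcal G_i$, then part 1 and the induction hypothesis give

$$F_i(v)\le F_i(u)+3\rho+2\eta\le\min F_i+6\rho.$$

By Lemma 7(2), $\|v-w_i\|_{i,*}\le150n\rho=D/2$, and so $v\in\mathcal G_{i+1}$. Starting from $\mathcal G_1=\mathcal X$, this proves (11). In particular, $u\in\mathcal G_j$.

Now suppose $F_j(v)\le F_j(u)+\rho$ but $v\notin\mathcal G_j$. Let $v'$ be the last point in $\mathcal G_j$ on the segment from $u$ to $v$. Then $\|v'-w_i\|_{i,*}=D$ for some $i<j$. By convexity, $F_j(v')\le F_j(u)+\rho$, and part 1 gives $L_j(v')\le L_j(u)+2\rho$. This contradicts (11) and proves part 2.

By part 2, a minimizer $v^*$ of $F_j$ lies in $\mathcal G_j$. Using part 1 and stability,

$$F_j(u)-F_j(v^*)\le L_j(u)-L_j(v^*)+2\eta\le2\rho.$$

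Finally, consider the points $v=(Tu+x)/(T+1)$ with $x\in\mathcal X$. They satisfy $L_j(v)\le L_j(u)+T\ln(1+1/T)\le L_j(u)+1$. By (11) they lie in $\mathcal G_j$, so $F_j(v)\le\min F_j+3\rho$. These points contain a ball of radius $1/(2n(T+1))$. Contracting this ball towards $v^*$ by the factor $1/(3\rho)$ shows that $F_j$ is $r$-regular. ∎

### 4.5 Proof of Lemma 9

Fix $u\in\mathcal K$ and let $\bar g_t=-\nabla a_t/a_t(u)$. Stability on a single round gives $0\le a_t\le e^\rho a_t(u)$ on $\mathcal X$. Since $\mathcal X$ contains a ball of diameter $1/n$, we have $\|\bar g_t\|\le ne^\rho$.

For each epoch, we find a direction in which that epoch has substantial curvature and the earlier rounds have bounded truncated curvature. The matrix $\sum_{t\in\text{epoch }j}\hat g_t\hat g_t^\top$ has trace $S_j$. Its top eigenvector yields $h_j$ with

$$\|h_j\|_{j,*}=\frac1{12},\qquad\sum_{t\in\text{epoch }j}\langle g_t,h_j\rangle^2\ge\frac{S_j}{144n}.$$

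Both $w_j$ and $w_j+h_j$ lie in $\mathcal X$, so $\|h_j\|\le2$. Since $u\in\mathcal G_{j+1}$, (2) and (7) give $a_t(u)/a_t(w_j)\le13D$ in epoch $j$. As $\bar g_t=g_t\,a_t(w_j)/a_t(u)$,

$$\sum_{t\in\text{epoch }j}\langle\bar g_t,h_j\rangle^2\ge\gamma_j:=\frac{S_j}{156^2nD^2}. \tag{12}$$

By (7) and (10), $S_j\le145$, so $\gamma_j\le1$.

Next let $v\in\{w_j,w_j+h_j\}$. Lemma 7(1) gives $F_j(v)\le F_j(u)+\rho$, and Lemma 8 then gives $L_j(v)\le L_j(u)+2\rho$. Stability gives $L_j(u)\le L_j(\frac{u+v}2)+\rho$. Put $\Delta_t(v)=a_t(v)/a_t(u)-1>-1$. Then

$$\sum_{t\le t_j}\Big[\ln\Big(1+\frac{\Delta_t(v)}2\Big)-\frac12\ln(1+\Delta_t(v))\Big]=L_j(u)-L_j\Big(\frac{u+v}2\Big)+\frac{L_j(v)-L_j(u)}2\le2\rho.$$

For every $\Delta>-1$, the expression in brackets equals

$$-\frac12\ln\Big(1-\frac{\Delta^2}{(2+\Delta)^2}\Big)\ge\frac{\min(\Delta^2,1)}{18}.$$

Thus $\sum_{t\le t_j}\min(\Delta_t(v)^2,1)\le36\rho$. Because $\langle\bar g_t,h_j\rangle=\Delta_t(w_j)-\Delta_t(w_j+h_j)$, we conclude that

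$$\sum_{t\le t_j}\min(\langle\bar g_t,h_j\rangle^2,1)\le144\rho. \tag{13}$$

Now place the epochs, in order, into $\lfloor144\rho\rfloor+1\le145\rho$ buckets. Associate with each bucket the matrix $H=I+\sum\bar g_t\bar g_t^\top$, summed over the rounds it holds.

When epoch $j$ arrives, some bucket contributes less than $1$ to the sum in (13). No term of that bucket is truncated, so $h_j^\top Hh_j\le5$. Place epoch $j$ there, and let $H'\succeq H$ be the new matrix. By (12),

$$\frac{\det H'}{\det H}\ge\frac{h_j^\top H'h_j}{h_j^\top Hh_j}\ge1+\frac{\gamma_j}5\ge e^{\gamma_j/10}.$$

At the end, every bucket has $\ln\det H\le n\ln(1+Tn^2e^{2\rho})\le3n\rho$. Hence $\sum_j\gamma_j\le4350\,n\rho^2$, and

$$\sum_jS_j\le156^2\cdot4350\,n^2\rho^2D^2\le1200D^4.\qquad∎$$

### 4.6 Proof of Lemma 10

Let $s,\Lambda,g$ be as in the definition of $M_j$. Expanding $\|s\|_j^2$ gives

$$\Gamma_j=\frac12\|s\|_j^2-\frac12\sum_{t\in I_j}\|g_t\|_j^2+g^\top\Sigma_js. \tag{14}$$

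Since $g^\top\Sigma_js\ge-\|g\|_j^2-\|s\|_j^2/4$, we have $\Gamma_j\ge\|s\|_j^2/4-S_j$. By (10), $\|s\|_j^2\ge M_j-S_j-\sqrt n\,\xi$. This proves the second inequality of the lemma.

For the first, draw $v\sim P_{F_j}$ and define

$$X_t=\langle g_t,v-w_j\rangle,\qquad X=\langle s,v-w_j\rangle,\qquad Y=\langle g,v-w_j\rangle,$$

$$Q=\frac12\sum_{t\in I_j}\omega_tX_t^2,\qquad q=\frac12\sum_{t\in I_j\text{ small}}\omega_tX_t^2+\sum_{t\in I_j\text{ large}}\varphi(X_t),\qquad V=\sum_{t\in I_j\text{ large}}|X_t|^3.$$

By (2) and (9), $1-Y\ge0$ and

$$\frac{Z_{j+1}}{Z_j}=\prod_{t\in\text{epoch }j}a_t(w_j)\cdot\mathbb E\big[e^{-X-q}(1-Y)\big]. \tag{15}$$

Let $q'=\min(q,Q)$. Since $\varphi(x)\ge\max(0,\,x^2/2-|x|^3/3)$ for all $x<1$, we have $0\le q'\le Q$ and $Q-q'\le V$. A second-order Taylor expansion of $e^{-X-q'}$ therefore gives

$$e^{-X-q}\le e^{-X-q'}\le1-X-Q+\frac{X^2}2+B,\qquad B=(|X|+Q)^3e^{|X|}+V+|X|Q+Q^2.$$

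Let $\mu^2=\|s\|_j^2+\Lambda\le6\sigma^2$. In the rest of this proof, $O(\cdot)$ hides absolute constants. Lemma 7(3) and Minkowski's inequality show that the $L^{12}$ norms of $X$, $Q$, $V$ and $Y$ are $O(\mu)$, $O(\mu^2)$, $O(\mu^3)$ and $O(\|g\|_j)$, respectively. Lemma 7(3) also gives $\mathbb Ee^{4|X|}=O(1)$, because $\|s\|_j\le1/16$. By Hölder's inequality, the $L^2$ norm of $B$ is $O(\mu^3)$. Using $\|g\|_j\le12$, we obtain

$$\mathbb E\big[e^{-X-q}(1-Y)\big]\le1-\mathbb EX-\mathbb EY-\mathbb EQ+\tfrac12\mathbb EX^2+\mathbb E[XY]+O(\mu^3+\mu^2\|g\|_j).$$

The last term is $O(\sigma M_j)$, since $\mu\le3\sigma$ and $\mu^2+\mu\|g\|_j\le2M_j$. By $\xi$-accuracy, the five expectations on the right equal, in order and up to $O(\xi)$,

$$0,\qquad0,\qquad\Lambda/2,\qquad\|s\|_j^2,\qquad g^\top\Sigma_js.$$

Comparing with (14) and using (10),

$$\mathbb E\big[e^{-X-q}(1-Y)\big]\le1+\Gamma_j+O(\sigma M_j+\sqrt n\,\xi).$$

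Substitute this into (15) and use $\ln x\le x-1$. ∎

### 4.7 Proof of Corollary 5

Let $W^*=\max_u\prod_ta_t(u)$. On the simplex, $U_T\ge(T+1)^{-(d-1)}W^*$ (Cover and Ordentlich, 1996). On any convex body, $U_T\ge e^{-1}(T+1)^{-n}W^*$. The latter follows by integrating over $(Tu^*+\mathcal X)/(T+1)$ for a maximizer $u^*$, as in Blum and Kalai (1999).

On the event of Theorem 4, the regret exceeds that of the universal portfolio by at most $2\delta$. On every outcome, $W_T\ge\eta W_T^y$, so the regret is at most $R+\ln(7/\delta)$. With $\delta=1/(20R)$, we have $2\delta+\delta(R+\ln(7/\delta))\le1$, which gives both claims. ∎

### 4.8 Proof of Theorem 6

Let $x_1,\dots,x_T$ be the random decisions of the algorithm when all returns equal $1$. For $t<T$ and $i\in[d]$, define another input by changing $p_{t,i}$ to $1+100d^2$ and $p_T$ to the $i$-th basis vector. Since $\int u_i^2\,d\nu=2/(d(d+1))$, this input has $U_T\ge400/3$.

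Run the algorithm on both inputs with the same randomness. If it does not read entry $(t,i)$ on the all-ones input, its decisions on the two inputs are the same. Its wealth on the modified input is then at most $1+100d^2x_{t,i}x_{T,i}$. Reaching $0.95\,U_T$ requires $x_{t,i}x_{T,i}\ge1.25/d^2$.

Since $\sum_i\sqrt{x_{t,i}x_{T,i}}\le1$, at most $0.9d$ indices satisfy this condition. Summing the success probabilities over $i$ gives

$$0.95d\le0.9d+\sum_{i=1}^d\Pr[\text{entry }(t,i)\text{ is read on the all-ones input}].$$

Summing over $t<T$ completes the proof. ∎

## 5 Conclusion and Future Work

We have shown that the wealth of the universal portfolio can be matched in time linear in the size of the input, up to an additive term polynomial in $d$, $\log T$ and $1/\delta$. Whenever some fixed portfolio is competitive with a cheap safeguard, the squared path-length in local norms is small. The tracker can then follow the posterior with few recomputations, or earn enough to stop following it.

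Several questions remain. The degree of the additive polynomial exceeds a thousand with our unoptimized parameters, so a method that is useful at moderate horizons needs further ideas. Our algorithm is randomized, its $O(d)$ cost is amortized, and we have not analyzed finite precision. Finally, the minimax constant $(d-1)/2$ is attained by the Dirichlet$(1/2)$ prior, which is not log-concave and is not covered by our analysis.
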